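# The Price of Optimism in Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centralized UCB, in which agents rank arms by upper confidence bounds and a platform computes a stable matching, is the standard benchmark for learning in two-sided markets. We determine how far its guarantees can be improved. With $N$ agents and $K=N$ arms, explore-then-commit has regret $O(N\log(n)/\Delta^2)$, where $\Delta$ is the smallest gap between an agent's stable arm and a worse arm. We construct a market with a unique stable matching, in which no two agents share a favorite arm, where centralized UCB has regret at least $N!\,e^{-O(N)}\log(n)/\Delta^2$. This is the worst case up to a factor $e^{O(N)}$. Measured by the smallest gap between any two arms, however, the same algorithm is optimal: the known factor $NK$ can be lowered to $N$ in every market, and no further. For the number of unstable rounds, the factor $NK$ is tight when $K=N$.

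## 1 Introduction

Optimism is the best understood way to balance exploration and exploitation. A lone learner who follows upper confidence bounds (UCB) pays only for comparing each arm with the best one, and never needs to order two inferior arms. In a market this is less clear. A learner who tries an arm may displace someone else, who must then choose among inferior arms and may displace others in turn.

In this paper we measure the cost of such chains in the model of Liu, Mania and Jordan [13]. There, $N$ agents learn their preferences over $K$ arms during $n$ rounds, the arms have fixed preferences over the agents, and regret is measured against a stable matching [4].

They analyze two centralized methods. Explore-then-commit (ETC) has regret $O(K\log(n)/\Delta^2)$, where $\Delta$ involves only the gaps just below the agents' stable arms, but it must be told $\Delta$. Centralized UCB needs no such input. Its guarantee is $O(NK\log(n)/\Delta_{\min}^2)$, where $\Delta_{\min}$ is the smallest gap between *any* two arms.

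The second guarantee thus has an extra factor $N$, and it depends on comparisons that seem irrelevant to the outcome. It has since been sharpened for a restricted class of markets [10]. To our knowledge, it has remained open whether either weakness is real in general. We answer both questions.

- We show that centralized UCB is very far from matching ETC. In a market where the agents have distinct favorite arms, its regret can be $N!\,e^{-O(N)}\log(n)/\Delta^2$, and it can stay linear up to horizons of that size. This holds for every platform that outputs a stable matching of the submitted rankings (Theorem 1).
- We prove two upper bounds for all markets (Theorem 7). The first shows that the factorial loss is the worst possible, up to $e^{O(N)}$, however small the other gaps are. The second is $O(NK+N\log(n)/\Delta_{\min}^2)$, and no consistent algorithm improves its leading term.
- We show that the number of unstable rounds is governed by the number of agent-arm pairs that occur in stable matchings. It can be of order $N^2\log(n)/\Delta_{\min}^2$ (Theorem 10).

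**A chain of displaced employers.** Suppose every employer on a labor platform has a regular freelancer and regards several substitutes as about equally good. One employer wishes to try another's regular. The second employer turns to a substitute, displacing a third, and so on. The trial takes place only if every employer in the chain picks one particular substitute; otherwise the chain doubles back and ejects the first employer. Optimistic employers spread their choices evenly over similar substitutes, so the trial rarely happens. Having learned nothing, the first employer keeps asking.

## 2 Problem setting

There are $N$ agents and $K\ge N$ arms. Each arm ranks the agents strictly and prefers any agent to being unmatched. In round $t$ a platform chooses a matching $m_t$, an injective map from agents to arms, and agent $p$ *holds* arm $m_t(p)$. The rewards of a pair $(p,a)$ are i.i.d. with mean $\mu_p(a)$, and each agent's means are distinct. Rewards are $\frac12$-sub-Gaussian, as is the case when they lie in $[0,1]$.

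A pair $(p,b)$ *blocks* $m$ if $b$ prefers $p$ to its holder and the *gap* $\mu_p(b)-\mu_p(m(p))$ is positive. A matching with no blocking pair is *stable*, and a pair is *valid* if it occurs in a stable matching. We write $\overline m$ and $\underline m$ for the stable matchings that are best and worst for all agents [6]. The *agent-pessimal stable regret* of $p$ is
$$\underline R_p(n)=n\,\mu_p(\underline m(p))-\sum_{t=1}^n\mathbb E\,\mu_p(m_t(p)).$$
When the stable matching is unique, this is also the agent-optimal regret.

**Gaps.** We let $\Delta$ be the smallest positive value of $\mu_p(\underline m(p))-\mu_p(a)$ over all $p$ and $a$. When the stable matching is unique, this is the gap in the ETC bound [13, Theorem 1]. We also set
$$\Delta_{\min}=\min_p\min_{a\ne b}|\mu_p(a)-\mu_p(b)|,\qquad \Delta_{p,\max}=\max_a\big(\mu_p(\underline m(p))-\mu_p(a)\big).$$

**UCB agents.** Let $T_t(p,a)$ be the number of rounds before $t$ in which $p$ held $a$, and let $\widehat\mu_t(p,a)$ be the average reward in those rounds. Throughout, agents rank arms in decreasing order of the index
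$$\widehat\mu_t(p,a)+w_t(p,a),\qquad w_t(p,a)=\sqrt{\frac{3\log t}{2\,T_t(p,a)}}.$$
The index is infinite if $T_t(p,a)=0$, and ties are broken arbitrarily. This is the bonus of [13]. That paper assumes $1$-sub-Gaussian rewards, but its constant comes from the analysis of rewards in $[0,1]$ [2]. For $1$-sub-Gaussian rewards the bonus should be doubled, and halving the rewards then gives our setting.

**Stable platforms.** A platform is *stable* if $m_t$ is always stable for the submitted rankings:
$$\text{if $b$ prefers $p$ to its holder in $m_t$, then $p$ ranks $m_t(p)$ above $b$ in round $t$.}\tag{1}$$
Centralized UCB uses the *Gale-Shapley platform*, which picks the agent-optimal matching satisfying (1).

## 3 Regret with a stable platform

### 3.1 A factorial lower bound

We begin with our main result. The market it refers to is given in Example 2, and the proof is in Section 3.1.1.

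**Theorem 1.** *For every $\theta\in[\frac14,1)$ there are $c,C>0$ with the following property. Let $N\ge5$, $0<\Delta\le\frac1{120N}$ and $0<\varepsilon\le\frac16$. In the market of Example 2, for any reward distributions with the given means, any stable platform, and any $n\ge\max\{N^C,\log(n)/\Delta^2\}$,*
$$\underline R_{p_2}(n)\ \ge\ \frac1{400}\min\left\{n,\ \ \theta^N(N-4)!\,\frac{\log n}{\Delta^2},\ \ \frac{c\log n}{\varepsilon^2}\right\}.$$

The parameter $\varepsilon$ only separates arms that are far worse than the stable ones. It affects neither the stable matching nor $\Delta$, and ETC has regret $O(N\log(n)/\Delta^2)$ for every $\varepsilon$ [13, Theorem 1]. For small $\varepsilon$ the last term drops out of the minimum. With twenty agents and $\theta=0.99$, the coefficient of $\log(n)/\Delta^2$ then exceeds $10^{10}$.

**Example 2 (Distinct favorites, similar fallbacks).** There are agents $p_1,\dots,p_N$ and arms $a_1,\dots,a_N$. The means are
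$$\mu_{p_i}(a_i)=1\ \ (\text{all } i),\qquad \mu_{p_1}(a_2)=1-\Delta,$$
$$\mu_{p_i}(a_{i+1})=\tfrac12\ \ (2\le i<N),\qquad \mu_{p_i}(a_1)=0\ \ (i\ge2).$$
All other means are distinct numbers in $[\frac12-\varepsilon,\frac12)$. For $3\le i\le N-1$ let
$$J_i=\{2,\dots,i-1\}\setminus\{3\},$$
so that $|J_3|=1$ and $|J_i|=i-3$ for $i\ge4$. Arm $a_1$ ranks $p_1$ first. For $j\ge2$,
$$a_j:\quad \{p_i: j\in J_i\}\ \succ\ p_{j-1}\ \succ\ p_j\ \succ\ \text{all other agents},$$
in any order within each group.

The matching $p_i\mapsto a_i$ gives every agent its favorite arm, so it is stable, and its gap is $\Delta$. It is the only stable matching. Indeed, in a stable matching each $a_j$ is held by $p_j$ or by an agent it prefers to $p_j$, which forces $p_N$ to hold $a_N$. If $i<N$ were the largest index such that $p_i$ does not hold $a_i$, then $p_i$ and its second choice $a_{i+1}$ would block.

#### 3.1.1 Proof of Theorem 1

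We first prove three lemmas about UCB rankings and one about Example 2. Call round $t$ *$\eta$-accurate* if $|\widehat\mu_t(p,a)-\mu_p(a)|\le\eta\,w_t(p,a)$ for all pairs with $T_t(p,a)\ge1$. Call it *accurate* if it is $0.9$-accurate.

**Lemma 3.** *Suppose that $p$ ranks $a$ above $b$ in round $t$.*

*(i) If the round is accurate and $\mu_p(b)-\mu_p(a)\ge\gamma>0$, then $T_t(p,a)\le6\log(t)/\gamma^2$ and $T_t(p,a)\le361\,T_t(p,b)$.*

*(ii) If the round is $\eta$-accurate with $0<\eta<1$, and $\mu_p(a)-\mu_p(b)\le\delta$ with $\delta>0$, then*
$$T_t(p,b)\ge\Big(\frac{1-\eta}{1+2\eta}\Big)^2\min\Big\{T_t(p,a),\ \frac{3\eta^2\log t}{2\delta^2}\Big\}.$$

*Proof.* Both claims are trivial if $T_t(p,a)=0$. Otherwise both indices are finite. In case (i), comparing them gives $1.9\,w_t(p,a)\ge\gamma+0.1\,w_t(p,b)$, and each term on the right yields one of the bounds.

In case (ii), comparing them gives $(1-\eta)w_t(p,b)\le\delta+(1+\eta)w_t(p,a)$. Let $y$ be the minimum in the statement and let $w=\sqrt{3\log(t)/(2y)}$. Then $w_t(p,a)\le w$ and $\delta\le\eta w$, so $(1-\eta)w_t(p,b)\le(1+2\eta)w$. ∎

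Part (i) and property (1) give a counting bound that we use repeatedly. For every pair $(p,a)$ and every $\gamma>0$,
$$\#\{\text{accurate } t\le n:\ p\text{ holds }a\text{ and is in a blocking pair of gap}\ge\gamma\}\ \le\ 1+\frac{6\log n}{\gamma^2}.\tag{2}$$

**Lemma 4.** *The expected number of inaccurate rounds is at most $5NK$. Moreover, for each $\eta\in(0,\frac14]$ there is $C$ such that, if $K=N\ge2$ and $n\ge N^C$, the following event $\mathcal E$ has probability at least $\frac12$: at most $20N^2$ rounds are inaccurate, and every round in $[n^{1/600},n]$ is $\eta$-accurate.*

*Proof.* By the sub-Gaussian tail bound and a union bound over pairs and sample sizes, round $t$ is inaccurate with probability at most $2NK(t-1)t^{-2.43}$. These probabilities sum to at most $5NK$. By Markov's inequality, the first requirement of $\mathcal E$ fails with probability at most $\frac14$.

Let $S_k$ be the sum of the first $k$ centered rewards of a pair, and let $x=\eta\sqrt{\log(n)/400}$. The second requirement holds if $|S_k|\le x\sqrt k$ for all pairs and all $k\le n$. The maximal inequality $\mathbb P(\max_{k\le\ell}|S_k|\ge y)\le2e^{-2y^2/\ell}$ bounds the probability of a violation with $2^r\le k<2^{r+1}$ by $2e^{-x^2}$. The total is at most $2N^2(1+\log_2n)\,n^{-\eta^2/400}$, which is at most $\frac14$ if $C$ is large enough. ∎

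The next lemma says that an agent stops asking for a slightly worse arm only after holding it many times.

**Lemma 5.** *Suppose that $\mathcal E$ holds and $n\ge8$. Let $\mu_p(a)-\mu_p(b)=\delta>0$ and $\Lambda=\log(n)/\delta^2$. Suppose that in some round $t\in[n/2,n]$ agent $p$ ranks $a$ above $b$ and $T_t(p,a)\ge\Lambda/16$.*

*(i) Then $T_t(p,b)\ge\Lambda/64$.*

*(ii) Suppose also that $a$ ranks $p$ first and $\Lambda\ge2400$. Declare at most $\Lambda/192$ of the first $n$ rounds exceptional, including all inaccurate ones. Then $p$ holds $b$ in a non-exceptional round $\tau\in[n^{1/600},n]$ and in at least $\Lambda/100$ earlier non-exceptional rounds.*

*Proof.* Part (i) is Lemma 3(ii) with $\eta=\frac14$, since $\log t\ge\frac23\log n$. For (ii), let $\tau\le n$ be the last non-exceptional round in which $p$ holds $b$. At least $\Lambda/64-\Lambda/192-1\ge\Lambda/100$ such rounds precede it. By (1), $p$ ranks $b$ above $a$ in round $\tau$. Lemma 3(i) then gives $\Lambda/100\le6\log(\tau)/\delta^2$, that is, $\tau\ge n^{1/600}$. ∎

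In Example 2, call a matching *tame* if it has no blocking pair of gap at least $\frac13$. The *shift* is the matching with $p_i\mapsto a_{i+1}$ for $i<N$ and $p_N\mapsto a_1$.

**Lemma 6.** *In a tame matching, $p_1$ holds $a_1$ or $a_2$, and in the second case the matching is the shift. Moreover, if $p_i$ holds $a_j$ with $j\in J_i$, then $p_{i-1}$ holds $a_i$.*

*Proof.* For $j\ge2$ the pair $(p_j,a_j)$ cannot block, because its gap would be at least $\frac12$. Hence
$$\text{each $a_j$ with $j\ge2$ is held by $p_j$, by $p_{j-1}$, or by some $p_i$ with $j\in J_i$.}\tag{3}$$
In particular, $p_1$ holds $a_1$ or $a_2$.

Suppose that $p_1$ holds $a_2$, and let $p_i$ hold $a_1$. If $3\le i\le N-1$, then $(p_i,a_2)$ blocks with gap at least $\frac12-\varepsilon\ge\frac13$. If $i=2$, then $p_3$ holds $a_3$ by (3), and $(p_2,a_3)$ blocks with gap $\frac12$. So $i=N$. Now take $j=N,N-1,\dots,3$ in turn. The agents $p_j,\dots,p_N$ are already known to hold arms other than $a_j$, so (3) gives $a_j$ to $p_{j-1}$. Thus the matching is the shift.

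Finally, if $p_i$ holds $a_j$ with $j<i$, then one of $p_1,\dots,p_{i-1}$ holds an arm of index at least $i$. By (3), this must be $p_{i-1}$ holding $a_i$. ∎

*Proof of Theorem 1.* Choose $\eta\in(0,\frac14]$ with $\big(\frac{1-\eta}{1+2\eta}\big)^2=\theta$, take $C\ge2$ from Lemma 4, and work on the event $\mathcal E$. Let $\Lambda=\log(n)/\Delta^2$, so that $2400\le\Lambda\le n$. Call a round exceptional if it is inaccurate or its matching is not tame. By (2), the number $D$ of exceptional rounds up to $n$ satisfies
$$D\le20N^2+N^2(1+54\log n)\le75N^2\log n\le\Lambda/192.$$
Let $H$ be the number of rounds up to $n$ in which $p_2$ does not hold $a_2$. We bound $H$ from below, assuming first that $H<n/4$.

*The shift is played often.* There are at least $n/2$ non-exceptional rounds in which $p_2$ holds $a_2$. In all of them $p_1$ holds $a_1$, by Lemma 6. The last such round $t$ satisfies $t\ge n/2$ and $T_t(p_1,a_1)\ge n/2-1\ge\Lambda/16$. Since $a_2$ prefers $p_1$ to $p_2$, agent $p_1$ ranks $a_1$ above $a_2$ in round $t$. By Lemmas 5(ii) and 6, the shift is played in some round $\tau\in[n^{1/600},n]$ and in at least $\Lambda/100$ earlier rounds.

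*Each agent multiplies the cost.* Let $f_i=T_\tau(p_i,a_{i+1})$, so that $f_{N-1}\ge\Lambda/100$. Fix $3\le i\le N-1$ and $j\in J_i$. In round $\tau$ the arm $a_j$ is held by $p_{j-1}$ and prefers $p_i$. Therefore $p_i$ ranks $a_{i+1}$ above $a_j$, and Lemma 3(ii) gives
$$T_\tau(p_i,a_j)\ge\theta\min\{f_i,Y\},\qquad Y=\frac{\eta^2\log n}{400\,\varepsilon^2}.$$
By Lemma 6, $p_{i-1}$ holds $a_i$ in every non-exceptional round in which $p_i$ holds an arm indexed by $J_i$. It also holds $a_i$ whenever the shift is played, and these two kinds of rounds are disjoint. Hence
$$f_{i-1}\ \ge\ \sum_{j\in J_i}T_\tau(p_i,a_j)-D+\frac\Lambda{100}\ \ge\ \theta\,|J_i|\min\{f_i,Y\}.\tag{4}$$
The products $\prod_{i=3}^k\theta|J_i|=\theta^{k-2}(k-3)!$ are all at least $\frac1{50}$, because $\theta\ge\frac14$. Iterating (4) therefore yields
$$H\ge f_2\ge\min\Big\{\theta^{N-3}(N-4)!\,\frac\Lambda{100},\ \frac Y{50}\Big\}.$$

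Including the case $H\ge n/4$, we have $H\ge\frac1{100}\min\{n,\ \theta^N(N-4)!\,\Lambda,\ 2Y\}$ on $\mathcal E$. Each round counted by $H$ costs $p_2$ at least $\frac12$, and no round has negative cost. Since $\mathbb P(\mathcal E)\ge\frac12$, the theorem follows with $c=\eta^2/200$. ∎

### 3.2 Matching upper bounds

Theorem 1 leaves open whether near ties can raise the regret without limit, and whether the known dependence on $\Delta_{\min}$ is sharp. The next result settles both points.

**Theorem 7.** *In every market, on every stable platform, each agent $p$ satisfies*
$$\underline R_p(n)\le\Delta_{p,\max}\,(362N)^N\,NK\Big(7+\frac{6\log n}{\Delta^2}\Big),\tag{5}$$
$$\underline R_p(n)\le\Delta_{p,\max}\Big(7NK+\frac{20N\log n}{\Delta_{\min}^2}\Big).\tag{6}$$

By (5) and Theorem 1, the worst-case coefficient of $\log(n)/\Delta^2$, for $K=N$ and means in $[0,1]$, is $\exp(N\log N\pm O(N))$. The parenthesis in (6) replaces $6NK^2+12NK\log(n)/\Delta_{\min}^2$ in [13, Corollary 9]. It also shows that a factorial loss cannot occur without near ties.

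The leading term of (6) is optimal among all consistent algorithms. This is essentially the lower bound of Sankararaman, Basu and Sankararaman [15], and we include a version stated in terms of $\Delta_{\min}$.

**Example 8 (The factor $N$ in (6) is necessary).** Let $N\ge2$ and $\delta\le\frac1{2K}$. Rewards are Gaussian with variance $\frac14$, and all arms rank $p_1\succ\dots\succ p_N$. For $i<N$ let $\mu_{p_i}(a_i)=\frac34$ and $\mu_{p_i}(a_N)=\frac34-\delta$, and let $\mu_{p_N}(a_N)=1$. Each agent's remaining means are $0,\delta,2\delta,\dots$. Then $\Delta_{\min}=\delta$, and the unique stable matching is $p_i\mapsto a_i$.

Consider any algorithm that is *consistent*: in every such Gaussian market, whatever the means, each agent's regret is at most $n^{o(1)}$. Fix $i<N$, and let $\mathbb P'$ refer to the market in which $\mu_{p_i}(a_N)$ is raised to $\frac34+\xi$ for some $\xi>0$. In both markets $p_i$'s stable arm is its favorite. Let $A$ be the event that $p_i$ holds $a_N$ in more than $n/2$ rounds. Consistency and the Bretagnolle-Huber inequality [11, Theorem 14.2 and Lemma 15.1] give
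$$n^{-1+o(1)}\ge\mathbb P(A)+\mathbb P'(A^c)\ge\tfrac12\exp\big(-2(\delta+\xi)^2\,\mathbb E\,T_{n+1}(p_i,a_N)\big).$$
Every round in which another agent holds $a_N$ costs $p_N$ at least $\frac12$. Summing over $i$ and letting $\xi\to0$, we get $\liminf_n\underline R_{p_N}(n)/\log n\ge(N-1)/(4\delta^2)$.

The proof of Theorem 7 uses rotations [6]. For a stable matching $M$, let $s_M(p)$ be $p$'s best arm among those that prefer $p$ to their holder in $M$, if there is one. By stability it is worse than $M(p)$. Say that $p$ *points to* $p'$ if $s_M(p)=M(p')$. A cycle of pointers is a *rotation*.

Moving every agent $p$ of a rotation to $s_M(p)$ gives another stable matching. Indeed, no arm becomes worse off, so the arm of a blocking pair $(p,b)$ would be no better for $p$ than $s_M(p)$, whereas $p$ holds $M(p)$ or $s_M(p)$. In particular, $\underline m$ has no rotation.

**Lemma 9.** *Let $M$ be stable, let $m$ be a matching that no pair of $M$ blocks, and let $S$ be the set of agents who prefer $M$ to $m$. Then $m(S)=M(S)$. For each $p\in S$, the arm $s_M(p)$ exists and is at least as good as $m(p)$, and either $p$ points to an agent of $S$ or $(p,s_M(p))$ blocks $m$.*

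*Proof.* Let $I$ be the set of arms that prefer $m$ to $M$. For $p\in S$ the pair $(p,M(p))$ does not block $m$, so $M(S)\subseteq I$. Stability of $M$ gives $I\subseteq m(S)$. Comparing sizes, $M(S)=I=m(S)$.

For $p\in S$ we thus have $m(p)\in I$, so $s_M(p)$ exists and is at least as good as $m(p)$. Suppose $s_M(p)\notin M(S)$. Then it differs from $m(p)$, so it is strictly better. It lies outside $I$, so it prefers $p$ to its holder in $m$. Hence $(p,s_M(p))$ blocks $m$. ∎

*Proof of Theorem 7.* Write $s=s_{\underline m}$. Since $\underline m$ has no rotation, we may number the agents so that every pointer leads to a smaller index. Following pointers inside $S$ for as long as possible, Lemma 9 gives the following statement.

(†) If no pair of $\underline m$ blocks $m$, and $p_i$ prefers $\underline m$ to $m$, then $(p_j,s(p_j))$ blocks $m$ for some $j\le i$.

Call round $t\le n$ *bad* if some agent prefers $\underline m$ to $m_t$. The regret of $p$ is at most $\Delta_{p,\max}$ times the expected number of bad rounds.

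We first prove (6). By (†), every bad round has a blocking pair $(q,b)$ with $b\in\{\underline m(q),s(q)\}$, and there are at most $2N$ such pairs. If $q$ holds the arm $\ell$ places below $b$ in its true order, the gap is at least $\ell\Delta_{\min}$. By Lemma 4 and (2), the expected number of bad rounds is at most
$$5NK+2N\sum_{\ell=1}^{K}\Big(1+\frac{6\log n}{\ell^2\Delta_{\min}^2}\Big)\le7NK+\frac{20N\log n}{\Delta_{\min}^2}.$$

We now prove (5). Let $B_0$ count the rounds that are inaccurate or are blocked by a pair of $\underline m$. Such a pair has gap at least $\Delta$, so $\mathbb EB_0\le NK(6+6\log(n)/\Delta^2)$. Among the other rounds, let $B_i$ count those blocked by $(p_i,s(p_i))$. Let $F_i$ count all rounds in which $p_i$ holds $s(p_i)$. If $s(p_i)$ does not exist, both counts are zero.

When $p_i$ holds $s(p_i)$, it prefers $\underline m$ to the current matching, and $(p_i,s(p_i))$ does not block. So (†) gives
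$$F_i\le B_0+\dots+B_{i-1}.$$
In a round $t$ counted by $B_i$, agent $p_i$ prefers $\underline m$ to $m_t$. By Lemma 9, the arm $a$ that it holds is one of the $N$ arms used by $\underline m$. It ranks $a$ above the better arm $s(p_i)$, so $T_t(p_i,a)\le361F_i$ by Lemma 3(i). Therefore
$$B_i\le N(361F_i+1)\le361N(1+B_0+\dots+B_{i-1}).$$
By induction, $1+B_0+\dots+B_N\le(362N)^N(1+B_0)$. By (†) the left side bounds the number of bad rounds, and taking expectations gives (5). ∎

## 4 Unstable rounds

The analysis in [13] bounds the regret by counting unstable rounds, whereas our proof of (6) counts only those in which some agent falls below its pessimal match. This distinction is necessary. Let $U(n)$ be the expected number of rounds up to $n$ with an unstable matching, and let $P\le N^2$ be the number of valid pairs. The following result is proved in Appendix A.

**Theorem 10.** *(i) In every market and on every stable platform,*
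$$U(n)\le6NK+\frac{32P\log n}{\Delta_{\min}^2}.$$

*(ii) Let $W>L\ge1$ be integers, let $N=K=W+3L$, and let $0<\delta\le\frac1{600N^2}$. There is a market with means in $[0,1]$, distinct favorite arms, $\Delta_{\min}=\delta$ and $P\le5WL$, in which the Gale-Shapley platform has $U(n)\ge10^{-6}\,WL\log(n)/\delta^2$ for all large $n$.*

Taking $W=L+1$ gives $WL\ge N^2/16$. As a bound on instability, the order $NK\log(n)/\Delta_{\min}^2$ is therefore tight for centralized UCB when $K=N$. Round-robin exploration with a stopping rule needs only $O(K\log(n)/\Delta_{\min}^2)$ unstable rounds for large $n$ [1], so optimism loses a factor of order $N$ here.

## 5 Related work

The model, the algorithm, and the method of covering matchings by blocking pairs are due to Liu, Mania and Jordan [13]. The closest later work is by Kong, Wang and Li [10]. They reduce the leading factor for centralized UCB to $N$ under the $\alpha$-condition, which forces a unique stable matching; our bound (6) needs no condition on the market. Lin [12] proves an $O(N\log(n)/\Delta_{\min}^2)$ bound for UCB with top trading cycles in housing markets.

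Sankararaman, Basu and Sankararaman [15] prove a lower bound of order $N\log(n)/\Delta^2$ when the arms share one ranking. For such markets with distinct favorite arms, Xu, Ma, Weng and Xia [16] characterize the attainable regret exactly. These results concern all consistent algorithms and are polynomial in $N$, while Theorem 1 concerns UCB agents on stable platforms. An exponential factor appears in the decentralized analysis of Liu, Ruan, Mania and Jordan [14], but as an upper bound for a market without a platform.

Algorithms that explore in round-robin order avoid our lower bounds under suitable gap conditions. Kong and Li [9] obtain agent-optimal regret in terms of the gaps among each agent's top $N+1$ arms, and they point out that the gaps used in this literature differ. Basu [1] obtains pessimal regret in terms of only the comparisons needed to certify stability.

Several ingredients of our proofs are classical. Lemma 9 is a variant of the blocking lemma [5], combined with rotations [6]. Appendix A uses the stable improvement cycles of Erdil and Ergin [3]. Kalvit and Zeevi [7] showed that UCB divides its pulls evenly between nearly tied arms. Example 2 resembles the reset chains that defeat undirected exploration in reinforcement learning [8], with a rejection chain in place of a sequence of states.

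## 6 Discussion

We have shown that the quality of centralized UCB depends sharply on the gap by which it is judged. It is optimal in terms of the smallest gap in the market, and factorially worse than explore-then-commit in terms of the gap at the stable matching. The loss arises because a request that is finally rejected can displace other agents while teaching the requester nothing.

Our two factorial bounds still differ by $e^{O(N)}$, and the lower bound assumes $\Delta=O(1/N)$. It would be interesting to close this difference and to treat constant $\Delta$. Another question is how few departures from stability would let a platform that sees only rankings avoid the loss.

## A Proof of Theorem 10

### A.1 The upper bound

The *reference pairs* are the valid pairs and the pairs $(p,s_{\underline m}(p))$. There are at most $P+N\le2P$ of them. We claim that every unstable matching $m$ has a blocking pair $(p,b)$ such that, for some reference pair $(p,r)$,
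$$\mu_p(m(p))\le\mu_p(r)\le\mu_p(b).$$
If a reference pair blocks $m$, take $r=b$. Suppose none does. By (†), no agent prefers $\underline m$ to $m$.

Let $p$ be any agent who does not prefer $m$ to $\overline m$. We show that $(p,m(p))$ is valid. Among the stable matchings $M$ with $\mu_p(M(p))\ge\mu_p(m(p))$, choose one with the least total mean reward, and suppose $M(p)\ne m(p)$. Then $M\ne\underline m$. Lemma 9, applied to $M$ and the stable matching $\underline m$, shows that $M$ has a rotation. Applied to $M$ and $m$, it shows that $s_M(p)$ is at least as good as $m(p)$. Performing the rotation leaves $p$ with $M(p)$ or $s_M(p)$, which contradicts the choice of $M$.

The blocking lemma [5] states that if some agent prefers $m$ to $\overline m$, then $m$ has a blocking pair whose agent does not. If no agent prefers $m$ to $\overline m$, every blocking pair has this property. In either case the claim holds with $r=m(p)$.

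If $m(p)$ lies $\ell\ge0$ places below the nearest reference arm of $p$ that is at least as good, the claimed blocking pair has gap at least $\max\{1,\ell\}\Delta_{\min}$. Lemma 4 and (2) now give
$$U(n)\le5NK+NK+2P\Big(1+\frac{\pi^2}6\Big)\frac{6\log n}{\Delta_{\min}^2}\le6NK+\frac{32P\log n}{\Delta_{\min}^2}.\qquad∎$$

### A.2 The lower bound

**The market.** There are *ring agents* $v_1,\dots,v_W$ and *ring arms* $c_1,\dots,c_W$, with indices modulo $W$. For $k=1,\dots,L$, *gadget* $k$ consists of agents $q_k,r_k,x_k$ and arms $b_k,d_k,h_k$. Let $G=600N\delta$. In the following lists, $\succ$ marks a drop of $\delta$ in the mean and $\gg$ marks a drop of $G$:
$$\begin{aligned}
v_i&:\ c_i\gg c_{i+1}\succ b_1\gg c_{i+2}\succ b_2\gg\dots\gg c_{i+L}\succ b_L,\\
q_k&:\ b_k\gg c_k\gg h_k\gg d_k,\qquad r_k:\ d_k\gg b_k,\qquad x_k:\ h_k\succ b_k.
\end{aligned}$$
After a further drop of $G$, each agent's unlisted arms follow at spacing $\delta$, ending at mean $0$. All means are at most $NG\le1$.

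We say that $c_{i+k}$ (for $0\le k\le L$) and $b_k$ have *level* $k$ for $v_i$. Every arm prefers the agents who list it to those who do not. A ring arm orders the ring agents who list it by decreasing level. For $1\le k\le L$, arm $c_k$ places $q_k$ between its level-$k$ agent $v_W$ and its level-$(k-1)$ agent $v_1$. The gadget arms order their agents, from best to worst, as
$$b_k:\ r_k,\,v_1,\dots,v_W,\,x_k,\,q_k;\qquad h_k:\ x_k,\,q_k;\qquad d_k:\ q_k,\,r_k.$$

Call a matching *tame* if it has no blocking pair of gap at least $G$. Each agent is ranked first by an arm on its list, so in a tame matching every agent holds a listed arm. Since every arm is held, each gadget is in one of four states.

| State | $q_k$ holds | $r_k$ holds | $x_k$ holds | Holder of $b_k$ |
|---|---|---|---|---|
| idle | $b_k$ | $d_k$ | $h_k$ | $q_k$ |
| busy | $c_k$ | $d_k$ | $h_k$ | a ring agent |
| probe | $h_k$ | $d_k$ | $b_k$ | $x_k$ |
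| closed | $d_k$ | $b_k$ | $h_k$ | $r_k$ |

**Lemma 11.** *For every tame matching there is $k\in\{0,\dots,L\}$ such that the gadgets $j<k$ are closed, the gadgets $j>k$ are idle, and one of the following holds.*

*(a) Every $v_i$ holds $c_{i+k}$, and gadget $k$ (if $k\ge1$) is not busy.*

*(b) Some $v_i$ holds $b_k$, the agents $v_1,\dots,v_{i-1}$ hold their level-$k$ ring arms, and $v_{i+1},\dots,v_W$ hold their level-$(k-1)$ ring arms.*

*Proof.* Let $\lambda_i$ be the level of the arm held by $v_i$. For $\ell<L$, the level-$\ell$ ring arm of $v_i$ has level $\ell+1$ for $v_{i-1}$, and so it prefers $v_{i-1}$ to $v_i$. Tameness therefore implies:

(∗) If $v_i$ holds a ring arm, then $\lambda_{i-1}\le\lambda_i$ or $v_{i-1}$ holds $b_{\lambda_i+1}$.

If no gadget is busy, applying (∗) around the ring shows that all levels equal some $k$. This is (a).

Otherwise let $k$ be the smallest busy gadget, and let $v_i$ hold $b_k$. Any other ring agent of level at most $k$ holds a ring arm. Since $b_k$ prefers $v_1,\dots,v_{i-1}$ to $v_i$, these agents have level at most $k$. Since $c_k$ prefers $v_W$ to its holder $q_k$, we have $\lambda_W\le k$, and hence $\lambda_W\le k-1$ if $i<W$. Downward induction with (∗) gives $\lambda_j\le k-1$ for $i<j\le W$. So all ring agents except $v_i$ hold ring arms.

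By (∗), their levels are at least $k-1$ at $v_{i+1}$ and nondecreasing in cyclic order from $v_{i+1}$ to $v_{i-1}$. Thus $\lambda_j=k-1$ for $j>i$. Agent $v_1$ cannot hold its level-$(k-1)$ ring arm $c_k$, so $\lambda_j=k$ for $j<i$. This is (b).

In both cases the largest level is $k$, and no gadget $j\ne k$ is busy. If $j<k$, a ring agent of level $k$ would block with $b_j$ unless $r_j$ holds it, so gadget $j$ is closed. If $j>k$, then $c_j$ prefers $q_j$ to its holder, so $q_j$ holds $b_j$ and gadget $j$ is idle. ∎

We denote the matchings of type (a) by $m^0$ for $k=0$, and by $m^k_{\rm idle}$, $m^k_{\rm probe}$ and $m^k_{\rm closed}$ for $k\ge1$. We denote those of type (b) by $m^{k,i}_{\rm busy}$. The pair $(x_k,h_k)$ blocks $m^k_{\rm probe}$, and $(v_i,c_{i+k})$ blocks $m^{k,i}_{\rm busy}$. Stable matchings are tame, so counting the pairs in the remaining matchings gives $P\le W(L+1)+5L\le5WL$.

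Let $\Lambda=\log(n)/\delta^2$, let $n$ be large, and work on the event $\mathcal E$ with $\eta=\frac14$. Call a round exceptional if it is inaccurate or its matching is not tame. By (2), the number of exceptional rounds is
$$D\le21N^2+\Lambda/60000\le\Lambda/51200.$$

**The matching $m^0$ is played late.** At most $N^2(6\Lambda+1)$ rounds use a pair with $T_t\le6\Lambda$. So there is an accurate round $t\in[n/2,n]$ in which all matched pairs have $T_t>6\Lambda$. Say that an agent *wants* an arm if it ranks that arm above its match in round $t$. By Lemma 3(i), every agent wants all arms that are truly better than its match. Hence $m_t$ is stable. By (1), an arm is wanted only by agents that it ranks below its holder.

For a wanted arm $a$, let $f(a)$ be its favorite among the agents who want it. There is no nonempty set $A$ of wanted arms with $m_t(f(a))\in A$ for all $a\in A$. Otherwise the map $a\mapsto m_t(f(a))$ has a cycle, and we may give each arm $a$ on it to $f(a)$. The agents who move rise in their submitted rankings. Every arm still ranks its holder at least as high as each agent who wanted it, so the new matching is stable for those rankings. This contradicts the agent-optimality of the Gale-Shapley platform.

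Suppose $m_t=m^k_{\rm closed}$, and let $A$ consist of the ring arms together with $b_k,h_k,d_k$. Each arm of $A$ other than $b_k$ is wanted by the agent it ranks just below its holder, and that agent holds an arm of $A$. Arm $b_k$ is wanted by $q_k$, and all agents who list $b_k$ hold arms of $A$. This is impossible by the previous paragraph.

Suppose $m_t=m^k_{\rm idle}$. By (1), $v_1$ ranks $c_{1+k}$ above $b_k$, so $T_t(v_1,b_k)\ge\Lambda/64$ by Lemma 5(i). Whenever $v_1$ holds $b_k$ in a tame matching, $q_k$ holds $c_k$. Hence
$$T_t(q_k,c_k)\ge\Lambda/64-D>6\log(n)/G^2,$$
and $q_k$ does not want $c_k$, by Lemma 3(i). Then $f$ sends each ring arm to its level-$(k-1)$ ring agent, and the set of ring arms gives a contradiction. We conclude that $m_t=m^0$.

**Every busy matching is played often.** Fix $k\ge1$. In $m^0$, arm $b_k$ prefers $x_k$ to its holder, so $x_k$ ranks $h_k$ above $b_k$ in round $t$. By Lemmas 5(ii) and 11, $m^k_{\rm probe}$ is played in a round $\tau\in[n^{1/600},n]$ and in at least $\Lambda/100$ earlier rounds.

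In round $\tau$, arm $b_k$ prefers every $v_i$ to its holder $x_k$, so $v_i$ ranks $c_{i+k}$ above $b_k$. Lemma 3(ii) gives
$$T_\tau(v_i,b_k)\ge\frac14\min\Big\{\frac\Lambda{100},\ \frac\Lambda{6400}\Big\}=\frac\Lambda{25600}.$$
The only tame matching in which $v_i$ holds $b_k$ is $m^{k,i}_{\rm busy}$. After subtracting $D$, each of these $WL$ distinct unstable matchings is therefore played at least $\Lambda/51200$ times. Since $\mathbb P(\mathcal E)\ge\frac12$, we obtain $U(n)\ge WL\Lambda/102400$. ∎
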